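# THE ORACLE COMPLEXITY OF VARIATIONALLY CONVEX LIPSCHITZ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational convexity makes the short subgradients of a function behave like those of a convex function, but a numerical method may never encounter a short subgradient. Does the property make minimization easier? We answer this for Lipschitz functions on $\mathbb R^n$, $n\ge2$, in terms of the ratio $\kappa$ between the Lipschitz constant and the length below which subgradients count as short. For normalized accuracy $\varepsilon\le 1/(20n)$, the randomized oracle complexity is $\kappa^n$, up to factors polynomial in $n$, $\kappa$ and $\log(1/\varepsilon)$. For fixed $n$ and fixed $\kappa\ge64$, it is of order $\log(1/\varepsilon)$. Both statements also hold under tilt stability. For variationally convex functions that are lower-$\mathcal C^1$, the asymptotic number of subgradient calls per digit is polynomial in $n$ and $\log\kappa$. Finally, one derivative-free method converges linearly in value for every locally Lipschitz function having a variationally convex or tilt-stable global minimizer. No method has this guarantee under quadratic growth and strong subregularity of the subgradient mapping.

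**Keywords:** *variational convexity, tilt stability, oracle complexity, derivative-free optimization, linear convergence, Pasch–Hausdorff envelope.*

## 1 Introduction

Write $\partial f$ for the limiting subgradient mapping of $f$, as in [18], $\mathbb B$ for the closed Euclidean unit ball, and $B(x,r)=x+r\mathbb B$. Rockafellar [17] called $f$ *variationally convex* at $\bar x$ for $\bar v\in\partial f(\bar x)$ when, around $(\bar x,\bar v)$, its subgradients and the associated function values are those of a convex minorant. For continuous $f$ and $\bar v=0$, this amounts by [17, Theorem 1] to having a neighborhood $X$ of $\bar x$ and $\delta>0$ such that

$$x\in X,\quad v\in\partial f(x),\quad |v|<\delta\quad\Longrightarrow\quad f(x')\ge f(x)+v\cdot(x'-x)\ \text{ for all }x'\in X. \tag{1.1}$$

The strong form of the property implies *tilt stability* [16]: for small $v$, the function $f(x)-v\cdot x$ has a unique minimizer over a fixed neighborhood of $\bar x$, and this minimizer is Lipschitz continuous in $v$ and equals $\bar x$ when $v=0$.

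One purpose of these notions is to carry convex algorithms over to nonconvex problems. In [17] this is done for the proximal point algorithm. Each of its steps is itself a nonconvex minimization, however, and that paper ends by asking how such a step could be executed without knowing the solution, and how one gets close enough to start.

Much is at stake in the answer. In fixed dimension, a convex function can be minimized to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ oracle calls, whereas a general Lipschitz function requires about $\varepsilon^{-n}$ [15]. To see why convex methods cannot simply be borrowed, take

$$f(x_1,x_2)=4|x_2-x_1^2|+x_1^2. \tag{1.2}$$

This satisfies (1.1) at the origin, but its short subgradients occur only on a parabola. Wherever $x_1^2<x_2<\frac32x_1^2$, the cutting plane given by the gradient discards the minimizer.

We work with normalized classes in which $\delta=1$ and a minimizer is known to within distance 1.

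**Definition 1** (two classes of functions). *Let $\kappa\ge1$, and let $f:\mathbb R^n\to\mathbb R$ be $\kappa$-Lipschitz with a global minimizer in $\mathbb B$. Then $f\in\mathcal V(n,\kappa)$ means that*

$$v\in\partial f(x),\quad |v|<1\quad\Longrightarrow\quad f(x')\ge f(x)+v\cdot(x'-x)\ \text{ for all }x'\in\mathbb R^n, \tag{1.3}$$

*and $f\in\mathcal T(n,\kappa)$ means that $f(x)-v\cdot x$ has exactly one global minimizer whenever $|v|<1$.*

The global formulation loses nothing locally. By Lemma 7 below, a Lipschitz function agrees near any variationally convex minimizer with a rescaled member of some $\mathcal V(n,\kappa)$, and near any tilt-stable minimizer with a rescaled member of some $\mathcal T(n,\kappa)$.

**Definition 2** (oracle complexity). *For a class $\mathcal F$, let $N(\mathcal F,\varepsilon)$ be the least $N$ for which some randomized algorithm, using only function values, has the following property. For every $f\in\mathcal F$, with probability at least $1/2$, one of its first $N$ queries satisfies $f(x)\le\min f+\varepsilon$.*

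All our lower bounds remain valid when a query at $x$ reveals the whole germ of $f$ at $x$, including every generalized derivative. Only oracle calls are counted. Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change from one occurrence to the next.

**Theorem 1** (dependence on the dimension). *Let $\kappa\ge1$ and $0<\varepsilon\le1/(20n)$. For both $\mathcal F=\mathcal V(n,\kappa)$ and $\mathcal F=\mathcal T(n,\kappa)$,*

$$\tfrac13\,\kappa^{n-1}\ \le\ N(\mathcal F,\varepsilon)\ \le\ (n\kappa)^C\,\kappa^n\,\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon .$$

The base of the exponential is therefore exactly $\kappa$. At accuracy $1/(20n)$, for example, the complexity is polynomial in $n$ if and only if $\kappa=1+O((\log n)/n)$.

**Theorem 2** (dependence on the accuracy). *Let $\kappa\ge64$ and $0<\varepsilon\le1/(4\kappa)$. Then*

$$\frac{(c\kappa)^{n-1}}{\log\kappa}\log\frac1\varepsilon\ \le\ N(\mathcal V(n,\kappa),\varepsilon)\ \le\ (C\kappa)^{n-1}\log\kappa\,\log\frac1\varepsilon, \tag{1.4}$$

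$$\frac{(c\kappa)^{n}}{\log\kappa}\log\frac1\varepsilon\ \le\ N(\mathcal T(n,\kappa),\varepsilon)\ \le\ (C\kappa)^{n}\log\frac1\varepsilon. \tag{1.5}$$

*The upper bounds are achieved by deterministic algorithms.*

Thus the dependence on accuracy is that of convex minimization. Tilt stability is equivalent to variational strong convexity under prox-regularity [8, 16], but not in general [6]. The exponents in (1.4) and (1.5) give the difference a computational meaning: in fixed dimension the two classes differ in cost by one factor of $\kappa$, up to logarithms.

A first-order regularity condition removes the exponential cost.

**Theorem 3** (polynomial complexity). *There is an absolute constant $C$ with the following property. Let $f\in\mathcal V(n,\kappa)$, and suppose that for a given $\rho\in(0,1]$*

$$f(x')\ge f(x)+v\cdot(x'-x)-n^{-C}|x'-x| \tag{1.6}$$

*whenever $x,x'\in6\kappa\mathbb B$, $|x'-x|\le\rho$ and $v\in\partial f(x)$. For $0<\varepsilon<1$, a deterministic algorithm finds a point with $f(x)\le\min f+\varepsilon$ after at most*

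$$n^C\log(2\kappa)\Big[\log\frac1\varepsilon+\frac\kappa\rho\Big]$$

*calls to an oracle that returns $f(x)$ and one element of $\partial f(x)$.*

Every lower-$\mathcal C^1$ function satisfies (1.6) for some $\rho$, by [18, 10.31]. If $f+\frac\omega2|\cdot|^2$ is convex, one can take $\rho=\min\{1,2n^{-C}/\omega\}$.

Section 3 dispenses with knowledge of the constants and of the location of the minimizer. It also shows that quadratic growth cannot substitute for variational convexity.

The closest earlier result is that of Khanh, Mordukhovich and Phat [10], who relate variational convexity to local convexity of Moreau envelopes. Evaluating such an envelope is the proximal step whose cost is in question. We use an envelope with a norm penalty, which can be evaluated to the required precision at a cost that stays bounded as the minimum is approached.

Fast nonsmooth methods are known under more structure. Davis and Jiang [4] obtain local complexity $O(\log^3(1/\varepsilon))$ from an active manifold and further regularity. Gebken and Ulbrich [7] obtain superlinear convergence for certain finite max-type functions, using higher derivatives. Lewis and Pirani [13] show that the growth condition used for Goldstein-type methods can fail at a tilt-stable minimizer.

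Random walks have been applied to approximately convex functions in [1, 2], and exponential lower bounds for erroneous convex oracles appear in [20]. To our knowledge, the classes in Definition 1 have not been studied from this viewpoint. Other borrowed ideas are credited where they enter.

## 2 The proofs of Theorems 1, 2 and 3

Call a subgradient *global* if it satisfies the inequality in (1.3). We use Fermat's rule and the inclusion $\partial(f+p)\subset\partial f+\partial p$ for Lipschitz functions [18, 10.1, 10.10] without further comment.

The *slope* of $f$ at $x$ is $\limsup_{y\to x}(f(x)-f(y))_+/|x-y|$. It is at most the norm of any regular subgradient at $x$. For continuous $f$ it suffices to check (1.3) on regular subgradients, since the inequality passes to limits.

We begin with the upper bounds. Put $\mu=\min f$, and consider the Pasch–Hausdorff envelopes [18, 9.11]

$$f_\lambda(x)=\min_y\{f(y)+\lambda|x-y|\}.$$

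**Lemma 1.** *Let $f$ belong to $\mathcal V(n,\kappa)$ or $\mathcal T(n,\kappa)$, and let $0<\lambda<1$. Then $f_\lambda$ is convex. Moreover, if $\psi=f+\lambda|\cdot-x|$ and $0<\delta<1-\lambda$, then $\psi_\delta$ is convex, and so is $\operatorname{argmin}_y\{\psi(y)-w\cdot y\}$ for $|w|<\delta$.*

**Proof.** We claim that for every $x$ there are a point $y$ and a global subgradient $v$ at $y$ such that

$$|v|\le\lambda,\qquad v\cdot(x-y)=\lambda|x-y|. \tag{2.1}$$

In the class $\mathcal V$, take a minimizer $y$ in the definition of $f_\lambda(x)$ and apply the optimality condition.

In the class $\mathcal T$, let $M(v)$ be the minimizer of $f(y)-v\cdot y$. The conjugate of $f$ is finite on the open unit ball, so $f-\lambda'|\cdot|$ is bounded below for every $\lambda'<1$. Hence $M$ is bounded on $\lambda\mathbb B$. Having closed graph, it is continuous there. Let $\Pi$ be the projection onto $\lambda\mathbb B$. A Brouwer fixed point of $v\mapsto\Pi(v+x-M(v))$ satisfies (2.1) with $y=M(v)$.

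For all $x',y'$ we now have

$$f(y')+\lambda|x'-y'|\ge f(y)+v\cdot(x'-y)\ge f_\lambda(x)+v\cdot(x'-x).$$

Thus $f_\lambda$ has an affine support at every point and is convex.

The triangle inequality gives $\psi_\delta=(f_{\lambda+\delta}+\lambda|\cdot-x|)_\delta$, which is convex. Finally, when $|w|<\delta$, tilting $\psi$ and $\psi_\delta$ by $w$ produces the same minimizers, because $\delta|u|-w\cdot u>0$ for $u\ne0$. $\square$

Fix $\lambda\le1/2$ and put $g=f_\lambda$. This function is $\lambda$-Lipschitz, has minimum value $\mu$ attained in $\mathbb B$, and is at most $\mu+1$ on $\mathbb B$.

A *$(t,\theta)$-probe* at $x\in\mathbb B$ is a procedure that returns a point $y$, at which $f$ has been evaluated, such that the number $\tilde g(x)=f(y)+\lambda|x-y|$ satisfies

$$\tilde g(x)\le g(x)+\theta t\qquad\text{provided that }g(x)\le\mu+t. \tag{2.2}$$

In all cases $\tilde g(x)\ge g(x)$ and $\tilde g(x)\ge f(y)$. The next two lemmas minimize $f$ by probes whose relative precision $\theta$ does not depend on $\varepsilon$.

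**Lemma 2.** *A deterministic method, using at most $C^n$ $(t,1/16)$-probes for each of $t=1,\frac12,\frac14,\dots$, finds at stage $t$ a point where $f\le\mu+t/4$.*

**Proof.** Let $G_t=\{x\in\mathbb B\mid g(x)\le\mu+t\}$. We maintain a convex body $A$ with

$$A\subset G_t,\qquad G_t-G_t\subset10(A-A), \tag{2.3}$$

starting from $A=G_1=\mathbb B$. Then $G_t\subset D:=A+10(A-A)$.

There is a set $Z$ of at most $C^n$ points that meets $\frac{15}{16}y+\frac1{16}A$ for every $y\in D$. Indeed, averaging $\operatorname{vol}(A\cap(2z-A))$ over $z\in A$ shows that $A$ contains a translate of a symmetric body $A_0$ with $\operatorname{vol}A_0\ge2^{-n}\operatorname{vol}A$. Also $\operatorname{vol}(A-A)\le4^n\operatorname{vol}A$ by [19]. A maximal packing therefore yields a covering of $\frac{15}{16}D$ by $C^n$ translates of $\frac1{16}A_0$, and hence by $C^n$ sets $z-\frac1{16}A$. These points $z$ form $Z$.

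Probe all of $Z\cap\mathbb B$ and let $m$ be the least value returned. Put

$$A^+=\operatorname{conv}\{z\in Z\cap\mathbb B\mid\tilde g(z)\le m+t/4\}.$$

If $y\in G_{t/8}$, an associated point $z\in Z$ lies in $G_{3t/16}$ by convexity, so $\tilde g(z)\le\mu+t/4$. It follows that $\mu\le m\le\mu+t/4$, that all these points $z$ belong to $A^+$, and that $A^+\subset G_{t/2}$.

Let $\omega$ denote width in any fixed direction. Contracting toward a minimizer shows that $\omega(G_{st})\ge s\,\omega(G_t)$ for $0<s\le1$. Hence

$$\omega(A^+)\ge\tfrac{15}{16}\omega(G_{t/8})-\tfrac1{16}\omega(G_t)\ge\tfrac7{16}\omega(G_{t/8})\ge\tfrac1{10}\omega(G_{t/2}).$$

This restores (2.3) for $t/2$. $\square$

The next lemma is a version of the reduction of optimization to membership [9, 12, 15]. We prove it because the precision must be relative to the current gap.

**Lemma 3.** *For $0<\varepsilon<1$, a deterministic method finds a point where $f\le\mu+\varepsilon$ with at most $n^C\log(4/\varepsilon)$ probes, all having the same precision $\theta\ge n^{-C}$. Their parameters $t$ sum to at most $n^C$.*

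**Proof.** Put $d=n+1$ and $R=13d^{3/2}$. We maintain a level $z$ and an ellipsoid $E$, with center $o$, such that

$$E\subset P\subset o+R(E-o),\qquad P=\{(x,\alpha)\mid x\in\mathbb B,\ g(x)\le\alpha\le z\}. \tag{2.4}$$

To start, probe $0$ with $t=1$ and take $z=\tilde g(0)+5/2\le\mu+4$. Let $E$ be the unit ball centered at $(0,z-1)$.

In each stage, let $t$ be $R$ times the vertical extent of $E$, so that $z-\mu\le t\le R(z-\mu)$. Use affine coordinates in which $E$ is the unit ball, and let $\gamma$ be the gauge of $P$. It is 1-Lipschitz.

*Evaluating the gauge.* Accept $(x,\alpha)$ when $x\in\mathbb B$ and $\tilde g(x)\le\alpha\le z$. Accepted points belong to $P$. The concave function $\alpha-g(x)$ is nonnegative on $P$ and has maximum $z-\mu$ there. By (2.4), its value at $o$ is at least $(z-\mu)/(R+1)\ge t/(2R^2)$. By concavity and (2.2), every point with $\gamma\le1-2R^2\theta$ is therefore accepted. Bisection along a ray thus evaluates $\gamma$ with relative error $O(R^2\theta)$ in $O(\log(R/\theta))$ probes.

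Set $s=1/(500R\sqrt d)$, and choose $\theta$ so that this relative error is at most $s^2/2$.

*Separating.* Suppose the estimate of $\gamma(p)$ exceeds $0.95$. We find a hyperplane separating $p$ from $\frac12P$. Shrink $p$ radially to a point $p_0$ with $0.8\le\gamma(p_0)\le1$, and put

$$\Gamma(u)=\gamma(p_0+u)-20|u|^2.$$

Starting at $u=0$, make coordinate moves $\pm se_i$ as long as some move has estimated gain greater than $3s^2$. Each move gains at least $s^2$, and $\Gamma(u)\ge\Gamma(0)$ forces $|u|\le1/20$. So there are at most $s^{-2}$ moves.

At the end, $\Gamma(u\pm se_i)\le\Gamma(u)+5s^2$ for all $i$. Any $v\in\partial\gamma(p_0+u)$ consequently has $|v_i-40u_i|\le25s$. Thus $w=40u$ satisfies $|w-v|\le1/(20R)$. Now $v\cdot q\le\frac12$ on $\frac12P$, whereas

$$v\cdot p_0\ge\gamma(p_0+u)-|u|\ge0.75.$$

It follows that $w\cdot p\ge0.7>w\cdot q$ for all $q\in\frac12P$.

*Rounding.* Maintain an ellipsoid $F\supset\frac12P$, initially the ball of radius $R$. If it has center $b$ and semiaxes $a_i$, estimate $\gamma$ at the points $b\pm a_i/(2d)$. When an estimate exceeds $0.95$, separate that point from $\frac12P$. The shallow-cut update [9, Section 3.3] then gives an ellipsoid containing $\frac12P$ whose volume is smaller by a factor $e^{-c/d}$. This can happen only $O(d^2\log R)$ times, since $\frac12P$ contains a ball of radius $\frac12$.

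When it stops, all the test points lie in $P$. Since $0\in F$, we obtain

$$F':=b+\frac{F-b}{2d^{3/2}}\ \subset\ P\ \subset\ b+6d^{3/2}(F'-b).$$

Lower $z$ to the height of $b$, and take for $E$ a half-size copy of $F'$ inside its lower half. This restores (2.4) and multiplies $z-\mu$ by at most $1-1/R$.

Each stage uses $n^C$ probes, and a probe at its center $o$ returns a point where $f\le z$. The geometric decrease of $z-\mu$ proves both bounds. $\square$

It remains to implement the probes. Part (b) below uses the idea of searching only on separating surfaces, known from local search [14] and from the trapping of gradient flows [3].

**Lemma 4.** *Let $\lambda=1/2$ and $0<\theta\le1$. A deterministic $(t,\theta)$-probe costs at most*

(a) *$(C\kappa/\theta)^n$ function values, all in $B(x,2t)$, in either class;*

(b) *$(C\kappa/\theta)^{n-1}\log(2\kappa/\theta)$ function values in $\mathcal V(n,\kappa)$;*

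(c) *$Cn^2\log(2\kappa/\theta)\,[1+\kappa t/(\theta\rho)]$ first-order calls, if $f\in\mathcal V(n,\kappa)$ satisfies (1.6) with $\eta=\theta/100$ in place of $n^{-C}$.*

**Proof.** Each procedure will be stopped at its stated budget, so we may assume $g(x)\le\mu+t$. The function $\psi=f+\frac12|\cdot-x|$ is $2\kappa$-Lipschitz and has a minimizer $y^*\in B(x,2t)$, with $\psi(y^*)=g(x)$. Searching a $\theta t/(2\kappa)$-net of this ball proves (a).

For the other parts, put $\sigma=\theta/20$ and

$$\Sigma=\{y\mid\partial\psi(y)\cap\sigma\mathbb B\ne\emptyset\}.$$

By (1.3), subgradients of $\psi$ of norm less than $1/2$ are global. For $y\in\Sigma$, the error $e=\psi(y)-g(x)$ therefore satisfies $e\le\sigma|y-y^*|\le\sigma(4t+2e)$. Thus

$$\psi\le g(x)+5\sigma t\quad\text{on }\Sigma. \tag{2.5}$$

Moreover, $\Sigma$ is the image of $\sigma\mathbb B$ under the mapping $w\mapsto\operatorname{argmin}_y\{\psi(y)-w\cdot y\}$. This mapping is bounded and has closed graph. Its values are nonempty, and they are convex by Lemma 1. Hence $\Sigma$ is connected.

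For (b), start with $z=x$ and $r=2t$. Cover $B(z,r)$ by $C^n$ open balls of radius $r/8$. On each of their boundary spheres take a net of mesh $\sigma r/(10\kappa)$. Altogether this gives at most $(C\kappa/\theta)^{n-1}$ points. Let $z^+$ be the best of them for $\psi$. We claim that

$$y^*\in B(z,r)\quad\Longrightarrow\quad \psi(z^+)\le g(x)+\theta t\ \ \text{ or }\ \ y^*\in B(z^+,r/2). \tag{2.6}$$

Let $U$ be one of the small balls containing $y^*$. By construction,

$$\psi(z^+)\le\min_{\operatorname{bdry}U}\psi+\sigma r/5. \tag{2.7}$$

If $\Sigma$ meets the boundary of $U$, then (2.5) gives the first alternative. Otherwise $\Sigma\subset U$ by connectedness.

In that case suppose $|z^+-y^*|>r/2$, so that $z^+$ is at distance at least $r/4$ from $U$. Minimize $\psi+\sigma|\cdot-z^+|$ over $\mathbb R^n\setminus U$. A minimizer $y$ must lie on the boundary of $U$, since otherwise it would belong to $\Sigma$. But then $\psi(y)\le\psi(z^+)-\sigma r/4$, contrary to (2.7). This proves (2.6).

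Replace $(z,r)$ by $(z^+,r/2)$ until $2\kappa r\le\theta t$, and return the best point seen. This proves (b).

For (c), first consider a ball $B(z,r)\subset6\kappa\mathbb B$ with $2r\le\rho$. Apply the ellipsoid method there, cutting with the sum of the oracle's subgradient and a subgradient of $\frac12|\cdot-x|$. Contract the ball by the factor $\eta/(4\kappa)$ toward a minimizer of $\psi$ on it. Within $O(n^2\log(\kappa/\eta))$ steps, either a cutting vector vanishes or a point of the contracted ball is cut off. In either event, (1.6) shows that some queried point has

$$\psi\le\min_{B(z,r)}\psi+3\eta r. \tag{2.8}$$

If $4t\le\rho$, one such run on $B(x,2t)$ suffices. Otherwise take $r=\rho/2<2t$ and start at $z=x$. Move $z$ to the point found as long as this decreases $\psi$ by at least $\eta r$. There are at most $4\kappa t/(\eta r)$ moves. All the balls lie in $6\kappa\mathbb B$, since $\frac12|z-x|\le f(x)-\mu\le2\kappa$.

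At the last center, (2.8) gives $\min_{B(z,r)}\psi>\psi(z)-4\eta r$. As $\sigma=5\eta$, a minimizer of $\psi+\sigma|\cdot-z|$ over this ball is interior, and so belongs to $\Sigma$. By (2.5),

$$\psi(z)\le g(x)+5\sigma t+4\eta r\le g(x)+\theta t.\qquad\square$$

Lemma 2 with Lemma 4(a),(b) proves the upper bounds in Theorem 2. Lemma 3 with Lemma 4(c) proves Theorem 3.

For Theorem 1 we cannot afford any factor $C^n$. We use a Metropolis walk with long jumps and compare it, in the spirit of [5], with a log-concave model. The exact base comes from an ellipsoid inscribed in the intersection of two balls.

**Lemma 5.** *Let $\Psi:\mathbb R^n\to\mathbb R$ be $K$-Lipschitz, where $K>1$, with $\min\Psi=0$ and with convex envelope $\Psi_1$. Suppose that $Q$ exceeds a suitable absolute constant and that*

$$n,\ K,\ (K-1)^{-1},\ \Psi(0)\le Q,\qquad \Psi(y)\ge|y|/Q-Q\ \text{ for all }y.$$

*Then a randomized method, using only differences between $K^nQ^C$ values of $\Psi$, finds with probability at least $1/2$ a point where $\Psi\le1/Q$.*

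**Proof.** Write $X\lesssim Y$ for $X\le Q^CY$. Put $\tau=Q^{-3}$ and $w=e^{-\Psi/\tau}$.

Start uniformly in $(\tau/K)\mathbb B$. At each step, stay put with probability $1/2$. Otherwise choose $r$ uniformly in $[0,8Q]$, propose a uniform point $x'$ of $B(x,r)$, and accept it with probability $\min\{1,w(x')/w(x)\}$.

Let $q$ be the density of the proposed displacement. Integrating over radii between $r$ and $(1+1/n)r$ shows that

$$\frac{1_{r\mathbb B}}{\operatorname{vol}(r\mathbb B)}\lesssim q\qquad\text{for }Q^{-4}\le r\le4Q. \tag{2.9}$$

Put $S=\{1/Q<\Psi<3Q\}$ and

$$\mathcal E(F)=\iint(F(x)-F(x'))^2\,q(x-x')\min\{w(x),w(x')\}\,dx\,dx'.$$

The main task is to prove that

$$\int F^2w\lesssim K^n\mathcal E(F)\qquad\text{for bounded measurable $F$ vanishing outside }S. \tag{2.10}$$

*The convex model.* Let

$$\phi(u)=\sqrt{\tau^2+|u|^2},\qquad h(x)=\min_y\{\Psi(y)+\phi(x-y)\},\qquad W=e^{-h/\tau}.$$

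Since $\phi$ is 1-Lipschitz, replacing $\Psi$ by $\Psi_1$ does not change $h$. Hence $h$ is convex. Also $\min h=\tau$ and $h\le\Psi+\tau$, so $w\le eW$. The convex set $H=\{h\le4Q\}$ contains $S$ and has diameter $\lesssim1$.

Write a minimizer in the formula for $h(x)$ as $y=x-u$. Being convex and $1/\tau$-semiconcave, $h$ has a $1/\tau$-Lipschitz gradient, and $\nabla h(x)=\nabla\phi(u)$. For $x\in H$ we have $\phi(u)\le4Q$. Since $\nabla^2\phi\succeq\tau^2\phi^{-3}I$, both $u$ and $y$ are Lipschitz functions of $x\in H$, with constants $\lesssim1$.

*The inscribed ellipsoid.* Put $a=1/K$ and $b=\sqrt{1-a^2}\ge1/Q$, and abbreviate $\phi=\phi(u)$. For $\xi$ uniform in $\mathbb B$, define

$$\Phi(x,\xi)=y+a^2u+ab\Big(\phi I-\frac{uu^{T}}{\phi+\tau}\Big)\xi. \tag{2.11}$$

This too is Lipschitz in $x\in H$ with constant $\lesssim1$. The matrix has eigenvalue $\tau$ along $u$ and eigenvalue $\phi$ on $u^\perp$. Splitting $\xi=(\xi_1,\xi')$ accordingly and applying the Cauchy–Schwarz inequality gives

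$$|\Phi-y|^2=a^2\big[(a|u|+b\tau\xi_1)^2+b^2\phi^2|\xi'|^2\big]\le a^2\phi^2,$$

$$|\Phi-x|^2=b^2\big[(-b|u|+a\tau\xi_1)^2+a^2\phi^2|\xi'|^2\big]\le b^2\phi^2.$$

The first estimate yields

$$\Psi(\Phi)\le\Psi(y)+\phi=h(x),\qquad\text{that is,}\quad W(x)\le w(\Phi). \tag{2.12}$$

By the second, $\Phi$ is uniform on an ellipsoid inside $B(x,b\phi)$. This ellipsoid occupies the fraction $K^{-n}\tau/\phi$ of the ball. By (2.9), the density of $\Phi-x$ is thus $\lesssim K^nq$. Together with (2.12) and $w\le eW$, this gives, for every $G\ge0$,

$$\int_H\mathbb E\,G(\Phi)\,W\lesssim K^n\int Gw,\qquad \int_H\mathbb E\,(F(x)-F(\Phi))^2\,w(x)\,dx\lesssim K^n\mathcal E(F). \tag{2.13}$$

*Proof of (2.10).* Let $F_1$ be the convolution of $F$ with the normalized radial tent function supported in $(\tau/K)\mathbb B$. This kernel and its gradient are $\lesssim$ the uniform density on that ball, and the gradient has integral zero. Over the distance $\tau/K$, the weight $w$ changes by a factor at most $e$. The Cauchy–Schwarz inequality and (2.9) therefore give

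$$\int\big[(F-F_1)^2+|\nabla F_1|^2\big]w\lesssim\mathcal E(F). \tag{2.14}$$

Set $\bar F(x)=\mathbb E\,F_1(\Phi(x,\xi))$ on $H$. The chain rule, (2.13) and (2.14) yield

$$\int_H|\nabla\bar F|^2W\lesssim K^n\mathcal E(F).$$

By (2.12), $\bar F$ vanishes where $h\le1/Q-\tau$. Consider a ray from a minimizer of $h$, with radial coordinate $r$. Beyond the point where $h=1/Q-\tau$, convexity gives $r\,\partial_rh\ge h-\tau\ge n\tau$. Thus $r^{n-1}W$ is nonincreasing from there on. Integrating $\partial_r\bar F$ from that point and using Cauchy–Schwarz gives

$$\int_H\bar F^2W\le(\operatorname{diam}H)^2\int_H|\nabla\bar F|^2W\lesssim K^n\mathcal E(F).$$

Now write

$$F(x)=\mathbb E\,[F(x)-F(\Phi)]+\mathbb E\,[(F-F_1)(\Phi)]+\bar F(x).$$

The three terms are controlled by (2.13), (2.14), the last estimate and $w\le eW$. This proves (2.10).

*The hitting time.* The transition operator $P$ of the walk is self-adjoint and positive semidefinite on $L^2(w\,dx)$, with $\langle F,(I-P)F\rangle=\mathcal E(F)/4$. By (2.10), its restriction to $S$ has norm at most $1-K^{-n}Q^{-C}$.

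The initial density relative to $w\,dx$ is at most

$$L=\frac{e^{1+Q/\tau}}{\operatorname{vol}((\tau/K)\mathbb B)},$$

and this bound persists at all times. The probability of remaining in $S$ for $k$ steps is at most $L\operatorname{vol}(S)(1-K^{-n}Q^{-C})^k$. This falls below $1/4$ for some $k\lesssim K^n$.

Where $\Psi\ge3Q$, the growth assumption gives $\Psi(y)\ge2Q+|y|/(4Q)$. The probability of being in that region at any one time is thus at most

$$L\int_{\{\Psi\ge3Q\}}w\ \le\ e^{1-Q^4}n!\,(4QK)^n.$$

Summed over $k+1$ times, this is less than $1/4$ for large $Q$. With probability at least $1/2$, the walk therefore visits $\{\Psi\le1/Q\}$. $\square$

To obtain a probe at $x$, take $\lambda=1/(4n)$ and $\delta=1-2\lambda$, and put

$$\Psi(y)=\frac{f(x+ty)+\lambda t|y|-g(x)}{\delta t},\qquad K=\frac{\kappa+\lambda}{\delta}\le\Big(1+\frac1n\Big)\kappa.$$

Lemma 1 makes $\Psi_1$ convex. If $g(x)\le\mu+t$, then $\Psi(y)\ge(\lambda|y|-1)/\delta$ and $\Psi(0)\le K/\lambda$. Lemma 5 thus applies with $Q=Cn\kappa/\theta$. It gives (2.2) with probability at least $1/2$, at cost $\kappa^n(n\kappa/\theta)^C$.

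In Lemma 3, repeat each probe $C\log(n\log(1/\varepsilon))$ times and keep the best result. Then all probes succeed with probability at least $1/2$. This proves the upper bound in Theorem 1.

We turn to the lower bounds. We choose $f$ at random and may condition on the algorithm's random seed. Following Kornowski and Shamir [11], we attach a hidden channel to an apparent minimizer whose exact position cannot be found.

Fix $\sigma>0$, let $a$ be uniform in $[0,1/100]$, and put $o=ae_1$. Choose, measurably in $a$, a continuous function $\chi_a$ on $\mathbb R$ with $\chi_a(a)=0$ and slopes in $[1,1+\sigma]$ that is locally piecewise affine with rational data away from $a$. It suffices to interpolate close rational approximations to $(1+\sigma/2)(s-a)$ at rational nodes accumulating only at $a$. Define

$$\gamma_a(x)=|(\chi_a(x_1),x_2,\dots,x_n)|.$$

This function is $(1+\sigma)$-Lipschitz, has slope at least 1 away from $o$, and satisfies

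$$|x-o|\le\gamma_a(x)\le(1+\sigma)|x-o|.$$

**Lemma 6.** *Suppose an algorithm's answers are determined by the germs of $\gamma_a$ at its queries and by data independent of $a$. Then it almost surely never queries $o$. If $w$ is an independent uniform unit vector and $0<\vartheta<1$, then for any specified query $x$ the angle between $x-o$ and $w$ is at most $\arcsin\vartheta$ with probability at most $\frac12\vartheta^{n-1}$.*

**Proof.** Fix the other data. Until a query has $x_1=a$, each answer has only countably many possibilities. The first such query would therefore belong to a fixed countable set, which is an event of probability zero.

For the second assertion, the spherical cap is enclosed by the hemisphere of radius $\vartheta$ on the same base. It thus has at most the area of that hemisphere. $\square$

For Theorem 1, take $\sigma=1/(4n)$. We may assume $\kappa>1+1/n$, since otherwise $\kappa^{n-1}/3<1$. Define

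$$f=\min\{\gamma_a,k\},\qquad k(x)=\min_{0\le s\le1/2}\{\sigma(s^2-s)+\kappa|x-o-sw|\}.$$

The function $k$ is convex with $k(o)=0$. The function $f$ is $\kappa$-Lipschitz, with minimum $-\sigma/4$ at $o+w/2\in\mathbb B$.

Let $v$ be a regular subgradient of $f$ at $x$ with $|v|<1$. The slope bound on $\gamma_a$ and the equality $k(o)=0$ force $f(x)=k(x)$, so $v\in\partial k(x)$. The corresponding affine function $\ell$ lies below $k$. It also satisfies $\ell(y)\le\ell(o)+|y-o|\le\gamma_a(y)$. Hence $f\in\mathcal V(n,\kappa)$.

For $|v|<1$, strict convexity in $s$ gives $k(x)-v\cdot x$ a unique minimizer. Moreover $\gamma_a(x)-v\cdot x>k(o)-v\cdot o$ for $x\ne o$. Hence also $f\in\mathcal T(n,\kappa)$.

Suppose $k(x)\le\gamma_a(x)$, and put $d=|x-o-sw|$ for a minimizing $s$. Using $s\le|x-o|+d$, we obtain

$$d\le\frac{1+2\sigma}{\kappa-\sigma}|x-o|\le\frac{1+1/n}{\kappa}|x-o|.$$

The runs on $f$ and $\gamma_a$ agree until a query enters the closed set $\{k\le\gamma_a\}$. Every $\varepsilon$-optimal point lies in this set, because $\varepsilon<\sigma/4$. By Lemma 6, the probability of entering it within $N$ queries is at most $\frac e2N\kappa^{1-n}$. Therefore $N\ge\kappa^{n-1}/e$, which completes the proof of Theorem 1.

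For Theorem 2 we need obstacles that can be nested. Let $\kappa\ge64$, and for a point $p$ put

$$q_p(x)=-\tfrac38+\max\{|x-p|,\ \kappa|x-p|-\tfrac14\}.$$

For the class $\mathcal V$, take $\sigma=1$ and $p=o+w/4$, and define

$$h^0=\min\{|\cdot|,\ 2\gamma_a-\tfrac18\},\qquad k(x)=\min_{0\le s\le1/4}\{-\tfrac18-s+\kappa|x-o-sw|\},$$

$$h=\min\{h^0,k,q_p\},\qquad H=\bigcup_{0\le s\le1/4}B(o+sw,8s/\kappa).$$

For the class $\mathcal T$, take $p$ uniform in $\frac14\mathbb B$, and define

$$h^0=\max\{|\cdot|,\tfrac12\},\qquad h=\min\{h^0,q_p\},\qquad H=B(p,2/\kappa).$$

In both cases $h$ is $\kappa$-Lipschitz, $H$ is closed, and:

(i) $h(x)\ge-\frac38+|x-p|$, with equality on $B(p,1/(4\kappa))$;

(ii) $B(p,1/(4\kappa))\subset H\subset\frac12\mathbb B$, with $h=h^0$ outside $H$ and $h=h^0=|\cdot|$ outside $\frac12\mathbb B$.

Indeed, each piece satisfies the inequality in (i), and $q_p$ gives the equality. For (ii) in the first case, use $h^0(x)\le4|x-o|-\frac18$. Then $k(x)\le h^0(x)$ implies $|x-o-sw|\le5s/(\kappa-4)$ for some $s$, and $q_p(x)\le h^0(x)$ implies $|x-p|\le3/(2\kappa-8)$. In the second case, use $h^0(x)\le\frac12+|x-p|$.

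In the first case we also have:

(iii) $h$ has slope at least 1 everywhere except at $p$.

To see this, note that each of the four pieces has slope at least 1 away from its own minimizer. The piece $|\cdot|$ is inactive at $0$. At $o$, the piece $2\gamma_a-\frac18$ has the same value as $k$.

Now start with $f_0=|\cdot|$ and $B_1=\mathbb B$. On $B_j=B(p_j,r_j)$, the function $f_{j-1}$ has the form $z_j+|x-p_j|$. Obtain $f_j$ by replacing it there with

$$z_j+r_jh_j((x-p_j)/r_j), \tag{2.15}$$

where $h_j$ is an independent copy of $h$. Define $f_j^0$ in the same way from $h_j^0$. Let $H_j$ and $B_{j+1}$ be the corresponding images of $H$ and $B(p,1/(4\kappa))$. Finally take

$$f=f_J,\qquad J=\lfloor\log(1/\varepsilon)/\log(4\kappa)\rfloor\ge1.$$

By (i), (ii) and induction, $f(x)\ge\min f+|x-p_{J+1}|$. Thus $f\in\mathcal T(n,\kappa)$, and in the first case (iii) also gives $f\in\mathcal V(n,\kappa)$. All $\varepsilon$-optimal points lie in $B_{J+1}\subset H_J$.

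Let $\tau_j$ be the time of the first query in $H_j$, with $\tau_0=1$. Put $\pi=(8/\kappa)^{n-1}$ in the first case and $\pi=(8/\kappa)^n$ in the second. For every positive integer $T$,

$$\operatorname{Prob}(\tau_j<\tau_{j-1}+T)\le T\pi. \tag{2.16}$$

To verify this, observe that the queries made on $f$ and on $f_j^0$ agree through time $\tau_j$. In the run on $f_j^0$, consider the $T$ queries beginning with the first one in $H_{j-1}$, or with the very first if $j=1$. They are independent of the direction $w$, respectively the point $p$, drawn at stage $j$. Each therefore belongs to $H_j$ with probability at most $\pi$, by Lemma 6 or by comparing volumes.

Take $T=\lfloor1/(8\pi)\rfloor\ge1$. By (2.16) and Markov's inequality, with probability at least $3/4$ the event in (2.16) occurs for fewer than $J/2$ indices. In that case $\tau_J>JT/2$. This proves both lower bounds in Theorem 2.

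## 3 Application to getting close enough

The preceding algorithms need a ball containing a minimizer and the constants of the problem. We now remove these requirements, starting with the promised passage from local to global assumptions.

**Lemma 7.** *Let $f$ be Lipschitz near $\bar x$ and variationally convex at $\bar x$ for $0$. There are $\delta>0$, $\kappa\ge1$ and a function $\tilde f$, equal to $f$ near $\bar x$ and minimized at $\bar x$, such that*

$$u\mapsto\tilde f(x_0+Ru)/(\delta R) \tag{3.1}$$

*belongs to $\mathcal V(n,\kappa)$ whenever $R>0$ and $|x_0-\bar x|\le R$. If tilt stability is assumed in place of variational convexity, the same holds with $\mathcal T(n,\kappa)$.*

**Proof.** Normalize $f(\bar x)=0$. Choose $r,\delta>0$ so that $f$ is Lipschitz on $X=\operatorname{int}B(\bar x,3r)$ and (1.1) holds there for $|v|<4\delta$. In particular $f\ge0$ on $X$. Put

$$F=f+2\delta(|\cdot-\bar x|-r)_+,\qquad D=\{x\in X\mid F(x)\le2\delta r\}\subset B(\bar x,2r).$$

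Subgradients of $F$ of norm less than $2\delta$ support $F$ on $X$. Define $\tilde f=F$ on $D$ and $\tilde f=2\delta(r+\operatorname{dist}(\cdot,D))$ elsewhere. This function is Lipschitz, nonnegative, and equal to $f$ near $\bar x$.

Let $v$ be a regular subgradient of $\tilde f$ at $x$ with $|v|<\delta$. Outside $D$ the slope is $2\delta$, so $x\in D$. If $F(x)=2\delta r$, then $F$ has the same slope at $x$ as $\tilde f$. Thus $x$ locally minimizes $F+\sigma|\cdot-x|$ for some $\sigma<\delta$, and $F$ has a subgradient there of norm at most $\sigma$. This gives the contradiction

$$0=F(\bar x)\ge2\delta r-2\sigma r>0.$$

Hence $\tilde f=F$ near $x$, and $v$ supports $\tilde f$ on $D$. It supports $\tilde f$ outside $D$ as well, as one sees by passing to a nearest point of $D$. This proves (1.3) for (3.1).

Under tilt stability, take a small closed ball around $\bar x$, with projection $\Pi$. Choose $\delta$ so that the tilted minimizers for $|v|<\delta$ lie in this ball. Then $\tilde f(x)=f(\Pi x)+\delta|x-\Pi x|$ has exactly these tilted minimizers globally. $\square$

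**Theorem 4** (linear convergence without prior information). *Let $n\ge2$.*

(a) *One deterministic algorithm, using only function values and depending only on $n$, has the following property. Suppose $f:\mathbb R^n\to\mathbb R$ has a global minimizer $\bar x$ near which it is Lipschitz, and at which it is either variationally convex for $0$ or tilt-stable. Then the queries $x^i$ satisfy*

$$\min_{i\le k}f(x^i)-\min f\le Ae^{-\alpha k}\qquad\text{for all }k,$$

*where $A,\alpha>0$ depend on $f$.*

(b) *For every algorithm, even a randomized one with access to germs, there is a 1-Lipschitz function $f$ with a unique global minimizer $\bar x\in\mathbb B$ such that*

$$f(x)\ge f(\bar x)+\tfrac18|x-\bar x|^2,\qquad \operatorname{dist}(0,\partial f(x))\ge\tfrac12|x-\bar x|\qquad\text{near }\bar x, \tag{3.2}$$

*and yet, with probability at least $1/2$,*

$$\min_{i\le k}f(x^i)-\min f\ge c\,k^{-2/(n-1)}\qquad\text{for infinitely many }k.$$

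**Proof.** For (a), enumerate all rational tuples $(x_0,R,\delta,\kappa)$ with $R,\delta>0$ and $\kappa\ge1$. For each tuple, run the method of Lemmas 2 and 4(a) on $u\mapsto f(x_0+Ru)/(\delta R)$. Give the $j$th run the calls numbered $2^{j-1}(2i-1)$, $i\ge1$. A run that becomes undefined simply wastes its calls.

In Lemma 7 we may decrease $\delta$ and increase $\kappa$ so as to make them rational. We may also arrange that $|x_0-\bar x|\le R$ and that $f=\tilde f$ on $B(x_0,3R)$. The corresponding run queries only in that ball. It converges linearly by Lemma 2 and receives a fixed positive fraction of all calls.

For (b), nest the obstacles satisfying (i)–(iii) infinitely often, but flatten them as they shrink. Take

$$r_1=\tfrac1{64},\qquad \kappa_j=1/r_j,\qquad r_{j+1}=r_j^2/4,$$

starting from $f_0=r_1|\cdot|$ and $B_1=r_1\mathbb B$. In place of (2.15), use $z_j+r_j^2h_j((x-p_j)/r_j)$ on $B_j$. Here $h_j$ has parameter $\kappa_j$, and $z_j$ is chosen to match the constant value of $f_{j-1}$ on the boundary of $B_j$.

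The functions converge uniformly to a coercive 1-Lipschitz function $f$, and the balls shrink to a point $\bar x$. On $B_j\setminus B_{j+1}$ the slope is at least $r_j\ge\frac12|x-\bar x|$, and outside $B_1$ it is positive. Hence $\bar x$ is the unique minimizer, and the second inequality in (3.2) holds.

Suppose the first inequality failed at some $x$ near $\bar x$, and put $d=|x-\bar x|$. A minimizer $y$ of $f+\frac d4|\cdot-x|$ would satisfy $|y-x|<d/2$. Then

$$\operatorname{dist}(0,\partial f(y))\le d/4<\tfrac12|y-\bar x|,$$

a contradiction.

Outside $H_j$ we have $f=f_j^0$. The latter is coercive and has positive slope except at the image of $o$, so its minimum is $z_j-r_j^2/8$. On the boundary of $B_{j+1}$, the value of $f$ is $z_j+r_j^2(-3/8+r_j/4)$. Therefore

$$f-\min f\ge r_j^2/5\qquad\text{outside }H_j.$$

Put $k_j=\lfloor\frac12(8r_j)^{1-n}\rfloor$. Comparison with the run on $f_j^0$ and Lemma 6 show that the first $k_j$ queries miss $H_j$ with probability at least $1/2$. By the reverse Fatou lemma, this happens for infinitely many $j$ with probability at least $1/2$. By Fubini's theorem, the same is true for some fixed realization of $f$. Finally, $r_j^2/5\ge c\,k_j^{-2/(n-1)}$. $\square$

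For Lipschitz functions, Theorem 4(a) answers the question raised at the end of [17]: the local convexity can be exploited without knowing where it is. Part (b) shows that conditions anchored only at the minimizer, such as (3.2), do not give the same guarantee.

Our bounds leave a polynomial factor undetermined in Theorem 1, and a factor of at most $C^n\log^2\kappa$ in Theorem 2. They do not address extended-real-valued functions, for which a different oracle would be needed.
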